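# Volume Counting for the Exponents of the AWGN Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of two known converse bounds for the discrete-time AWGN channel: the sphere-packing bound on the error exponent, and its counterpart for the correct-decoding exponent. The setting is block coding at a fixed positive rate, with equiprobable messages, no feedback, and a power constraint on every codeword. The first bound follows by comparing the volumes of a thin cylinder and a ball. The second follows by integrating a pointwise inequality between Euclidean distances. Neither proof uses types, a change of measure, or a concentration inequality.

## I. Introduction

This paper concerns the probabilities of error and of correct decoding on the additive white Gaussian noise (AWGN) channel. With unit noise variance and codeword power at most $S$, the capacity is

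$$
C=\tfrac12\ln(1+S). \tag{1}
$$

Shannon's geometric explanation of the converse to (1) runs informally as follows [1]. At block length $n$, the output usually lies in a ball of radius about $\sqrt{n(1+S)}$. A reliable decision region needs about as much of this ball as a noise ball of radius $\sqrt n$ occupies. The regions are disjoint, so their number $M$ satisfies

$$
M\;\lesssim\;\bigg(\frac{\sqrt{n(1+S)}}{\sqrt n}\bigg)^{n}=e^{nC}. \tag{2}
$$

We show that the same count gives the sphere-packing exponent once the noise ball is replaced by a thin cylinder. A companion argument gives the converse bound on the correct-decoding exponent.

The two bounds are Theorems 1 and 2 of Tridenski and Somekh-Baruch [2], who derive them by a method of types over quantized alphabets. The first bound is due to Shannon [3, Eq. 3, 4, 11]. His proof equalizes the codeword energies, deforms the decision regions into cones, and estimates both the solid angle of a cone and the probability of leaving it; see also [4, Sec. III]. Later methods pass through an auxiliary channel. One may apply a strong converse to that channel, following Haroutunian [5]. One may also analyze a tilted hypothesis test, by Chebyshev's inequality [6, Thm. 5] or by the Berry–Esseen theorem, as Nakiboğlu does for the Gaussian channel [7, Lemma 3.4, Sec. 5-C]. These routes need an estimate of the fluctuations of a log-likelihood ratio, and then a change of measure back to the true channel.

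The cylinder removes both steps. Shrink a codeword $\mathbf x$ to $k\mathbf x$, and place there a disc of radius $\sqrt{nt}$ and thickness $1$, perpendicular to $\mathbf x$. To exponential order, it has the volume of a whole ball of that radius. Pythagoras' theorem bounds the distance of *every* one of its points from both $\mathbf 0$ and $\mathbf x$, so there are no atypical points to discard. The first distance bound confines all the cylinders to one ball, where we count volume as in (2). The second converts volume into error probability.

The bound on correct decoding is the Gaussian form of Arimoto's converse [8], treated by Oohama [9]. The shortest earlier route known to us applies data processing for the Rényi divergence and then Jensen's inequality, as in the proof of [10, Thm. 2]. It then evaluates the Rényi integral against a suitably tuned Gaussian output density [9, Lemma 4]. We use instead that $\mathbf x$ lies between $\mathbf 0$ and $k\mathbf x$ when $k\ge1$. An output close to $\mathbf x$ must then be close to one of these two points, and the only integral needed is the total mass of a Gaussian.

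The contribution is thus in the proofs, and the saving is larger for the first bound than for the second. Several ingredients are borrowed. The cylinder stands in for the typical outputs of Haroutunian's auxiliary channel, with the parameters of [2]. Inscribed cylinders are a standard device for estimating volumes in high dimension [11, Ch. 2]. The distance identity in the second proof is Stewart's theorem, and balls centered at scaled codewords appear in [12, Sec. III-C]. We do not recover the sharper prefactors of [3], [7].

Sections II and III fix the model and define the exponents. Section IV derives the two theorems, each from one lemma. The lemmas are proved in Sections V and VI.

## Notation

Bold letters are vectors in $\mathbb R^n$, $\|\cdot\|$ is the Euclidean norm, and $\operatorname{vol}(\cdot)$ is Lebesgue measure. A $d$-dimensional ball of radius $r$ has volume $V_d(r)=(\pi r^2)^{d/2}/\Gamma(d/2+1)$. By Stirling's formula, as $d\to\infty$,

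$$
\ln V_d(r)=\frac d2\ln\frac{2\pi e\,r^2}{d}+O(\ln d), \tag{3}
$$

where the error term does not depend on $r$.

## II. Communication system

Fix a rate $R>0$ and let $M\triangleq\lfloor e^{nR}\rfloor$, so that $\tfrac12e^{nR}\le M\le e^{nR}$. A *code* consists of codewords $\mathbf x_1,\dots,\mathbf x_M\in\mathbb R^n$ and pairwise disjoint measurable decision regions $\mathcal D_1,\dots,\mathcal D_M\subseteq\mathbb R^n$. For a given $S>0$, the codewords satisfy

$$
\|\mathbf x_m\|^2\le nS,\qquad m=1,\dots,M. \tag{4}
$$

The regions need not cover $\mathbb R^n$. The channel density is

$$
w(\mathbf y\,|\,\mathbf x)\triangleq(2\pi)^{-n/2}e^{-\|\mathbf y-\mathbf x\|^2/2}.
$$

With equiprobable messages, the probabilities of correct decoding and of error are

$$
P_c\triangleq\frac1M\sum_{m=1}^M\int_{\mathcal D_m}w(\mathbf y\,|\,\mathbf x_m)\,d\mathbf y,\qquad P_e\triangleq1-P_c .
$$

This covers the model of [2], which has noise variance $\sigma^2$, power $s^2$, logarithm base $b$, and open decision regions. Dividing inputs and outputs by $\sigma$ gives $S=s^2/\sigma^2$ and preserves probabilities, divergences and mutual informations. Passing from base $b$ to base $e$ multiplies all rates and exponents by $\ln b$.

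## III. Definitions

For $\rho>-1$, let $k=k_\rho$ be the positive root of

$$
Sk^2+(1+\rho-S)k-1=0, \tag{5}
$$

and put

$$
v\triangleq(1+\rho)k,\qquad u\triangleq v+k^2S .
$$

As in [2, Eq. 13–18], consider the scalar channel $x\mapsto\mathcal N(kx,v)$ with input $\mathcal N(0,S)$. Its mutual information, and its conditional Kullback–Leibler divergence from the true channel, are

$$
I_\rho=\tfrac12\ln\frac uv,\qquad D_\rho=\tfrac12\big[v+(1-k)^2S-1-\ln v\big]. \tag{6}
$$

The exponents of [2, Eq. 27, 28] are

$$
E_e(R)\triangleq\sup_{\rho\ge0}\big\{D_\rho+\rho(I_\rho-R)\big\},\qquad
E_c(R)\triangleq\sup_{-1<\rho\le0}\big\{D_\rho+\rho(I_\rho-R)\big\}. \tag{7}
$$

**Lemma 1 (Properties of the parameters).** *For every $\rho>-1$,*

$$
(1-k)u=\rho k,\qquad D_\rho=\tfrac12\big[(1-k)S-\ln v\big]. \tag{8}
$$

*In particular, $k\le1$ when $\rho\ge0$, and $k\ge1$ when $\rho\le0$. Also, $I_0=C$, and $I_\rho$ takes every value in $(0,C]$ as $\rho$ ranges over $[0,\infty)$.*

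*Proof:* Equation (5) says that $u=1+kS$, or equivalently $v=1+k(1-k)S$. Hence $(1-k)u=v-k=\rho k$ and $v-1+(1-k)^2S=(1-k)S$, which gives (8). The function $I_\rho=\frac12\ln\big(1+kS/(1+\rho)\big)$ is continuous in $\rho$. It equals $C$ at $\rho=0$, and tends to $0$ as $\rho\to\infty$ because $k\le1$. $\square$

## IV. Main results

The first theorem rests on Lemma 2 of Section V.

**Theorem 1 (Error exponent).** *For all $S>0$ and $R>0$,*

$$
\limsup_{n\to\infty}\;\sup_{\text{codes}}\Big\{-\frac1n\ln P_e\Big\}\le E_e(R),
$$

*where the supremum is over the codes of Section II.*

*Proof:* If $R\ge C$, take $\rho=0$. Otherwise use Lemma 1 to take $\rho>0$ with $I_\rho=R$. In both cases

$$
0<k\le1,\qquad ue^{-2R}\le v,\qquad D_\rho\le E_e(R). \tag{9}
$$

Fix $\epsilon>0$ and put $t=v+\epsilon$. For large $n$, every code satisfies

$$
\begin{aligned}
P_e\;&\overset{a}{\ge}\;(2\pi)^{-n/2}e^{-r_1^2/2}\Big[V_{n-1}\big(\sqrt{nt}\big)-V_n(r_0)/M\Big]\\
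&\overset{b}{=}\;(2\pi)^{-n/2}e^{-r_1^2/2}\Big[(2\pi e\,t)^{n/2}e^{o(n)}-\big(2\pi e\,(u+\epsilon)e^{-2R}\big)^{n/2}e^{o(n)}\Big]\\
&\overset{c}{=}\;\exp\Big\{-\frac n2\big[t+(1-k)^2S-1-\ln t\big]+o(n)\Big\}\\
&\overset{d}{\ge}\;\exp\big\{-n\big[E_e(R)+\epsilon/2\big]+o(n)\big\},
\end{aligned}
$$

where:

($a$) is Lemma 2 with $h=1$, for which $r_0=\sqrt{n(u+\epsilon)}+1$ and $r_1=\sqrt{n(t+(1-k)^2S)}+1$.

($b$) follows from (3).

($c$) holds because $(u+\epsilon)e^{-2R}\le v+\epsilon e^{-2R}<t$, so the second term in the bracket is exponentially smaller than the first.

($d$) follows from $\ln t\ge\ln v$, (6) and (9).

None of the $o(n)$ terms depends on the code. Let $n\to\infty$ and then $\epsilon\to0$. $\square$

The second theorem rests on Lemma 3 of Section VI.

**Theorem 2 (Correct-decoding exponent).** *For all $S>0$, $R>0$ and $n\ge1$, every code of Section II satisfies $P_c\le4e^{-nE_c(R)}$. Consequently,*

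$$
\liminf_{n\to\infty}\;\inf_{\text{codes}}\Big\{-\frac1n\ln P_c\Big\}\ge E_c(R).
$$

*Proof:* For each $\rho\in(-1,0]$ we have $k\ge1$, and

$$
\begin{aligned}
P_c\;&\overset{a}{\le}\;2e^{n(k-1)S/2}\Big[\frac1k+\frac{k-1}{k}M^{2/n}\Big]^{-n/2}\\
&\overset{b}{=}\;2e^{n(k-1)S/2}\Big[(1+\rho)\frac1v+(-\rho)\frac{M^{2/n}}{u}\Big]^{-n/2}\\
&\overset{c}{\le}\;2e^{n(k-1)S/2}\,v^{n/2}\,(v/u)^{n\rho/2}M^{\rho}\\
&\overset{d}{\le}\;4\exp\big\{-n\big[D_\rho+\rho(I_\rho-R)\big]\big\},
\end{aligned}
$$

where:

($a$) is Lemma 3.

($b$) uses $v=(1+\rho)k$ and the first identity in (8).

($c$) is the arithmetic–geometric mean inequality with weights $1+\rho$ and $-\rho$.

($d$) uses (6), the second identity in (8), and $M^\rho\le2e^{n\rho R}$.

Optimizing over $\rho$ gives the theorem. $\square$

*Remark:* The cylinder also explains the parameters of Shannon's formula. For $R\le C$ and $I_\rho=R$, write $A=\sqrt S$, $G=\sqrt u$ and $\sin\theta=e^{-R}$ with $\theta$ acute. Then $\sqrt v=G\sin\theta$ and $kA=G\cos\theta$. Equations (5) and (8) become

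$$
G^2=1+AG\cos\theta,\qquad D_\rho=\tfrac12A^2-\tfrac12AG\cos\theta-\ln(G\sin\theta),
$$

which is the exponent of [3]. For a codeword of full power and $\epsilon=0$, the rim of the cylinder's base lies on Shannon's cone of half-angle $\theta$, at distance $G\sqrt n$ from the apex.

## V. Error exponent

The following lemma is the rigorous replacement for (2). Here $k$ is a free parameter.

**Lemma 2 (Cylinders in a ball).** *Let $n\ge2$, $0\le k\le1$ and $t,h>0$, and put*

$$
r_0\triangleq\sqrt{n(t+k^2S)}+h,\qquad r_1\triangleq\sqrt{n(t+(1-k)^2S)}+h .
$$

*Then every code of Section II satisfies*

$$
P_e\ge(2\pi)^{-n/2}e^{-r_1^2/2}\Big[h\,V_{n-1}\big(\sqrt{nt}\big)-V_n(r_0)/M\Big].
$$

*Proof:* Choose a unit vector $\mathbf a_m$ with $\mathbf x_m=\|\mathbf x_m\|\mathbf a_m$. The cylinder

$$
\mathcal K_m\triangleq\big\{k\mathbf x_m+\mathbf z+\tau\mathbf a_m:\;\;\mathbf z\perp\mathbf a_m,\;\;\|\mathbf z\|^2\le nt,\;\;0\le\tau\le h\big\}
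$$

has volume $hV_{n-1}(\sqrt{nt})$. By Pythagoras' theorem, (4) and the triangle inequality, every $\mathbf y\in\mathcal K_m$ satisfies

$$
\|\mathbf y\|\le r_0,\qquad\|\mathbf y-\mathbf x_m\|\le r_1 .
$$

By the first inequality, the disjoint sets $\mathcal K_m\cap\mathcal D_m$ lie in one ball of radius $r_0$. Their volumes therefore sum to at most $V_n(r_0)$, and

$$
\frac1M\sum_{m=1}^M\operatorname{vol}(\mathcal K_m\setminus\mathcal D_m)\ge h\,V_{n-1}\big(\sqrt{nt}\big)-V_n(r_0)/M .
$$

When message $m$ is sent, every output in $\mathcal K_m\setminus\mathcal D_m$ causes an error. By the second inequality, the channel density there is at least $(2\pi)^{-n/2}e^{-r_1^2/2}$. Multiplying this density by the average volume proves the lemma. $\square$

## VI. Correct-decoding exponent

We now stretch the codewords instead of shrinking them. Again $k$ is a free parameter.

**Lemma 3 (Two centers).** *Let $k\ge1$ and $\lambda\triangleq\frac1k+\frac{k-1}{k}M^{2/n}$. Then every code of Section II satisfies*

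$$
P_c\le2\,e^{n(k-1)S/2}\,\lambda^{-n/2}. \tag{10}
$$

*Proof:* Expanding the squares gives the identity in

$$
\begin{aligned}
\|\mathbf y-\mathbf x\|^2+(k-1)\|\mathbf x\|^2
&=\frac1k\|\mathbf y-k\mathbf x\|^2+\frac{k-1}{k}\|\mathbf y\|^2\\
&\ge\lambda\min\big\{\|\mathbf y-k\mathbf x\|^2,\;\|M^{-1/n}\mathbf y\|^2\big\}.
\end{aligned}
$$

Let $f(\mathbf z)\triangleq(2\pi)^{-n/2}e^{-\lambda\|\mathbf z\|^2/2}$, whose integral is $\lambda^{-n/2}$. By (4),

$$
w(\mathbf y\,|\,\mathbf x_m)\le e^{n(k-1)S/2}\Big[f(\mathbf y-k\mathbf x_m)+f\big(M^{-1/n}\mathbf y\big)\Big].
$$

Integrate over $\mathcal D_m$ and sum over $m$. The first term in the bracket contributes at most $M\lambda^{-n/2}$. Since the regions are disjoint, the second contributes at most

$$
\int_{\mathbb R^n}f\big(M^{-1/n}\mathbf y\big)\,d\mathbf y=M\lambda^{-n/2}.
$$

Dividing by $M$ gives (10). $\square$

*Remark:* The exponent in (10) is Oohama's two-parameter expression [9, Eq. 23] at rate $\frac1n\ln M$, with his $\nu$ equal to $k-1$ and his other parameter optimized over $[0,1]$.
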